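# Contrastive Learning Without a Phase Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Learning (CL) algorithms proposed for brains and neuromorphic chips usually broadcast a signal that tells every synapse whether the network is in a positive or a negative phase. We determine when this signal can be removed. For randomly ordered phases of bounded or geometric length, it can be removed if and only if the two kinds of phase have different length distributions. In that case each neuron can replace it by a fixed quadratic function of its own recent activity. The mean update is then exactly the CL gradient times a gain, which is positive for every neuron that responds to the samples. This holds for all two-term CL methods and at any level of neural noise. For geometric lengths whose rates differ by a fraction $\delta$, we show that the optimal sample cost of losing the signal is a factor of order $\delta^{-6}$. Finally, for recurrent networks with hidden units, we give an always-on rule that has no phase signal and a bias exponentially small in the phase length, and we prove a convergence bound for it.

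## 1 Introduction

*Contrastive learning* (CL) compares the activity of a network in a *positive phase*, driven by data, with its activity in a *negative phase*. In many methods the gradient is a difference of two terms, one from each phase. Examples are the Boltzmann machine (Ackley et al., 1985), noise contrastive estimation (Gutmann & Hyvärinen, 2010), equilibrium propagation (Scellier & Bengio, 2017) and the Forward-Forward algorithm (Hinton, 2022). A synapse can often compute each term locally, but it must be told which of the two it is computing.

Williams, Bredenberg and Lajoie (2023), henceforth WBL, asked how many of the dynamical requirements of CL can be dropped. They showed that phases may come in random order and have random lengths, and that plasticity may stay on throughout. Their update is still multiplied by a function of the current phase, and they suggest looking for a signal that broadcasts this variable in neural circuits. Their random schedules raise three further questions:

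1. Which phase dynamics allow CL when plasticity is told neither the phase nor when phases begin?
2. How much variance does the loss of this information cost?
3. Can a recurrent network learn in this way while its states and weights are both changing?

**Contributions:** We show that the phase lengths, which WBL treat as noise to be tolerated, can do the whole job of the phase signal. Theorem 3.1 gives an explicit rule whose mean is exactly proportional to the gradient when the two length distributions differ. Proposition 3.2 shows that nothing works when they agree, and that interactions among three time points are necessary. Theorem 3.3 gives matching upper and lower bounds on the sample cost, with the lower bound applying to learners of unlimited memory. Theorem 3.4 treats the coupled dynamics of states and weights in recurrent networks.

## 2 Background

**Random Phase Dynamics:** We use the schedule of WBL, allowing the length of a phase to depend on its type. Phases are independent and identically distributed (i.i.d.).

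- A phase has type $B=+$ with probability $b_+=b\in(0,1)$, and type $B=-$ with probability $b_-=1-b$.
- Given $B$, it has a sample $X$, drawn from the positive or negative data distribution, and an independent length $T\sim P_B$.
- The input $\xi=(B,X)$ is held for $T$ time steps.

We write $P=b_+P_++b_-P_-$, and assume that its mean $\tau$ is finite.

Let $\pi_\xi$ be the law of the network state $z$ under input $\xi$. For a function $\psi$ of the state, put $\mathbb E_\pm\psi=\mathbb E[\pi_\xi(\psi)\mid B=\pm]$. A *two-term* CL method has gradient

$$g=\mathbb E_+g_+-\mathbb E_-g_-. \tag{1}$$

For energy-based methods, $g_+$ and $g_-$ are the same function, the derivative of the energy with respect to the parameters.

**Phase-Blind Plasticity:** We call a rule *phase-blind* if it applies the same function of recent local activity at every time step. The phase may affect the network as usual, for instance by clamping some units, but the plasticity rule receives neither $B$ nor the phase boundaries.

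**Example CL system—The Boltzmann Machine:** The visible units are clamped in positive phases and free in negative ones. A synapse between two hidden units should strengthen when they fire together in the first case and weaken in the second. All that it observes is two noisy binary sequences. When the network is well trained, the rate of joint firing is nearly the same in both phases.

**Related Work:** Oscillatory and continual forms of CL avoid storing network states but keep a shared phase variable or reference oscillation (Baldi & Pineda, 1991; Ernoult et al., 2020; Laborieux & Zenke, 2022). Recent proposals also keep a global gate (Liu & Grollier, 2026; Dauphin & Pourcel, 2026).

The closest work is that of Falk et al. (2025), who showed that asymmetric timing can replace the gating of plasticity. They combine a sawtooth clamping protocol with a thresholded memory kernel at each synapse. Their main derivation treats a deterministic, quasi-static signal, and their update approximates the contrastive one over a finite range of amplitudes. We obtain an exact identity for noisy activity and random schedules, together with converses.

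Several ingredients come from elsewhere. Gating Hebbian plasticity by postsynaptic history is the idea behind BCM and triplet rules (Bienenstock et al., 1982; Pfister & Gerstner, 2006), and Klopf (1988) used products of activity changes. Recovering class means from mixtures with different proportions is the basis of learning from label proportions (Quadrianto et al., 2009). Bendory et al. (2019) use autocorrelations to estimate signals too noisy to be located. Abraham et al. (2023) obtain sharp limits for two-state hidden Markov models from third-order statistics.

## 3 Theoretical Results

In §3.1 and §3.2 the weights are fixed, the schedule is stationary, and the network is *fast*: given the schedule, the states $z_t$ are independent with laws $\pi_{\xi_t}$. This covers single-pass methods with arbitrary noise that is independent across time steps. We remove this assumption in §3.3.

Let $a_t=a(z_t)$ be the activity of one neuron, and let $u=\pi_\xi(a)$ be its mean activity during a phase. Write

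$$\sigma_\pm^2=\operatorname{Var}(u\mid B=\pm),\qquad \Delta=\mathbb E_+a-\mathbb E_-a,\qquad \sigma^2=\operatorname{Var}(u).$$

Thus $\sigma^2=b_+\sigma_+^2+b_-\sigma_-^2+b_+b_-\Delta^2$.

### 3.1 Replacing the Phase Signal by Phase Length

Suppose that positive phases tend to be the shorter ones. Then the network is more likely to be in a positive phase just after a phase boundary than some time later. Comparing these two moments reveals the gradient. A noisy neuron cannot locate the boundaries, and an ordinary change detector would favour large responses and so bias the comparison. The following theorem rests on a quadratic statistic that marks boundaries without bias (see Appendix A for proofs).

**Theorem 3.1.** *Let $P_+\ne P_-$, and suppose that either*

1. *all phase lengths are at least $2$, and the largest possible length $L$ is finite; or*
2. *both laws are geometric, $P_\pm(k)=(1-\rho_\pm)\rho_\pm^{k-1}$ with $0<\rho_\pm<1$.*

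*There are quadratic forms $M_t^+,M_t^-$ in $a_{t-W},\dots,a_{t-1}$ and a constant $c>0$, depending only on $b,P_+,P_-$, with the following property. For every fast network and every bounded $a$, there is a number $V$ such that*

$$\mathbb E\big[M_t^\pm\,\psi(z_t)\big]=V\,\mathbb E_\pm\psi\qquad\text{for every bounded }\psi. \tag{2}$$

*In case 1, $W=2L$ and $c\sigma^2\le V\le\sigma^2$. In case 2, $W=7$ and $V\ge c(\sigma_+^2+\sigma_-^2)$.*

The phase-blind estimator

$$\hat g_t=M_t^+g_+(z_t)-M_t^-g_-(z_t) \tag{3}$$

therefore has mean exactly $Vg$. All synapses onto a neuron can share its two gates, so a synapse stores only its weight. The gain $V$ acts as a learning rate for that neuron. A symmetric synapse can add the gates of its two neurons.

The next result shows that the main features of this rule are forced.

**Proposition 3.2.** *The following hold already for a single unit $z_t\in\{\pm1\}$ with $g_+(z)=g_-(z)=z$.*

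1. *If $P_+=P_-$, there are two instances with opposite non-zero gradients whose entire activity processes have the same law.*
2. *For any $P_+,P_-$, there are two instances with opposite non-zero gradients in which each pair $(z_t,z_{t'})$ has the same law. Hence no sum of terms involving at most two time points has the correct mean sign on both.*
3. *For any $P_+,P_-$, no phase-blind rule with a finite window has mean $g$ on every instance. Hence the gain $V$ cannot be made a positive constant.*

**Remark:** Some restriction on the length distributions is needed in Theorem 3.1. Appendix A.4 gives distinct laws, one of them unbounded, for which the sign of the gradient cannot be identified.

### 3.2 The Variance Cost of Phase-Blind Learning

WBL ask whether locality must in general be paid for with variance. For the phase signal we can determine the price. Take $b=1/2$, and let positive and negative phases end at each step with probabilities $\mu(1+\delta)$ and $\mu(1-\delta)$. At $\delta=0$ this is the random-length schedule of WBL.

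Consider all fast networks with

$$|a|,|\psi|\le1,\qquad \sigma_+^2+\sigma_-^2\ge1,\qquad |\mathbb E_+\psi-\mathbb E_-\psi|\ge\gamma .$$

Let $n^*$ be the least $n$ for which some procedure that observes $(a(z_t),\psi(z_t))_{t=1}^n$ finds the sign of $\mathbb E_+\psi-\mathbb E_-\psi$, with probability at least $3/4$, on every such network. The corresponding number of phases is of order $\mu n^*$.

**Theorem 3.3.** *There are absolute constants $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0<\mu,\gamma\le1/2$,*

$$\frac{c}{\delta^6\gamma^2}\le\mu n^*\le\frac{C}{\delta^6\gamma^2}.$$

*The upper bound is attained by averaging $M_t\psi(z_t)$ for a quadratic gate $M_t$ with window $7\lceil1/\mu\rceil$.*

See Appendix B for the proof. With a phase signal, $O(\gamma^{-2})$ phases suffice. Removing the signal therefore costs a factor of order $\delta^{-6}$, whatever the size of the network. No amount of memory or computation improves on a quadratic gate by more than a constant.

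### 3.3 Always-On Learning in Equilibrium-Based CL

We now allow recurrent dynamics, $z_{t+1}\sim p(\cdot\mid z_t,\theta_t,\xi_{t+1})$, with weights $\theta_t\in\mathbb R^d$. Fix an integer $w\ge1$. Positive phases may have any length distribution on $[8w,9w]$, and negative phases any length distribution on $[12w,13w]$.

Each parameter $i$ has a local gradient term $\psi_i(\theta,z)$ and an activity $a_i(\theta,z)$, typically that of its postsynaptic neuron. Write $\psi_t$ and $a_t$ for their values at $(\theta_t,z_t)$. With products taken coordinatewise, the rule is

$$
\begin{aligned}
R_t&=(a_t-a_{t-w})(a_{t-2w}-a_{t-15w}),\\
\theta_{t+1}&=\theta_t-\eta\,(R_{t-10w}-R_{t-w})\,\psi_t .
\end{aligned} \tag{4}
$$

It depends neither on $b$ nor on the two length distributions. Phase $1$ begins at time $1$, with $\theta_1=\theta_0$ and $a_t=0$ for $t\le0$. We make three assumptions.

- **(A1) Forgetting.** We have $|a_i|,|\psi_i|\le1$. For fixed $\theta,\xi$, the dynamics have an invariant law $\pi_{\theta,\xi}$. For fixed $\theta$, any realization of the schedule and any $j\ge w$, the conditional means of $a_i(\theta,z_{t+j})$ and $\psi_i(\theta,z_{t+j})$ given $z_t=z$ vary by at most $\epsilon$ as $z$ varies.
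- **(A2) Regularity.** For some metric $\varrho$ on states, $a_i$ and $\psi_i$ are $K$-Lipschitz in $\theta$ and $z$. Transitions from $(\theta,z)$ and $(\theta',z')$ under the same input can be measurably coupled with expected distance at most $\varrho(z,z')+K\|\theta-\theta'\|$.
- **(A3) Objective.** There is a loss $\mathcal L\ge0$ with $K$-Lipschitz gradient $\nabla\mathcal L=\mathbb E_+\psi-\mathbb E_-\psi$.

Let $\sigma_i^2(\theta)=\operatorname{Var}(\pi_{\theta,\xi}(a_i))$. Grouping the terms of (4) by the time index of $R$, the update attributed to phase $m$ is $-\eta G_m$, where

$$G_m=\sum_{t\in\text{phase }m}R_t\,(\psi_{t+10w}-\psi_{t+w}).$$

**Theorem 3.4.** *(a) Assume (A1), hold the weights at $\theta$, and let $m\ge3$. From any network state just before phase $m-2$,*

$$\Big|\,\mathbb EG_{m,i}-w\,b(1-b)\,\sigma_i^2\,(\mathbb E_+\psi_i-\mathbb E_-\psi_i)\Big|\le336\,w\epsilon .$$

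*(b) Assume (A1)–(A3) and run (4). Let $\theta^{(m)}$ be the weights at the last step before phase $m$. For a constant $C$ depending only on $d$ and $K$,*

$$\frac{b(1-b)}{N}\sum_{m=1}^N\mathbb E\sum_{i=1}^d\sigma_i^2(\theta^{(m)})\,\big(\partial_i\mathcal L(\theta^{(m)})\big)^2\le\frac{\mathcal L(\theta_0)}{\eta wN}+C\Big(\eta w^2+\frac1N+\epsilon\Big).$$

See Appendix C for the proof. With $\eta=w^{-3/2}N^{-1/2}$ the right side is $O(\sqrt{w/N}+\epsilon)$, the usual dependence on $N$ for non-convex stochastic gradient descent.

**Remark 1:** The assumptions cover Boltzmann machines with hidden units and smoothly saturating weights, using the discrete metric. If $t_{\rm mix}$ bounds the mixing times for all $\theta,\xi$, one may take $\epsilon=2^{1-\lfloor w/(2t_{\rm mix})\rfloor}$, because any $w$ consecutive transitions include at least $w/2$ in a row with constant input. The always-on rule of WBL integrates the transient after each boundary, and their bias bound is polynomial in $\tau$. In (4) the transients cancel. For networks that forget their state within $w$ steps, the bias in part (a) is zero.

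**Remark 2:** If $a_i=\psi_i$, then $\sigma_i^2\ge b(1-b)(\partial_i\mathcal L)^2$. Part (b) then controls $\sum_i(\partial_i\mathcal L)^4$ without any lower bound on the gains, at the price of keeping the activity history at the synapse.

**Remark 3:** Part (a) also removes the broadcast from reward-modulated learning. Let $r(X)\in[0,1]$ be a reward, where $X$ may include a perturbation held during the phase. Make the phase short with probability $r(X)$, and give the network no other information about $r$. Then $b(1-b)(\mathbb E_+\psi-\mathbb E_-\psi)=\operatorname{Cov}(r,\pi_\xi(\psi))$, which is the form of update used in perturbation learning (Fiete & Seung, 2006).

## 4 Discussion

For neuroscience, these results mean that failing to find a phase signal in a circuit does not rule out CL. They also suggest an experiment. Under rule (4), exchanging the durations of positive and negative stimuli reverses the mean direction of plasticity. Proposition 3.2 gives triplet interactions a computational role that pairwise interactions cannot fill. For hardware, the rule exchanges a control line to every synapse for a delay line at every neuron.

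The results have limits. Each neuron needs some memory: seven steps in the geometric case of Theorem 3.1, but several phases in Theorems 3.3 and 3.4. The samples must be independent across phases, and independent of the lengths given the type. Theorem 3.3 treats only $b=1/2$. Theorem 3.4 concerns stationary points and still requires phases longer than the relaxation time. We have not run simulations.

## 5 Conclusion

For random phases of bounded or geometric length, CL needs no phase signal exactly when the two length distributions differ. A quadratic function of each neuron's own activity can replace the signal, attains the optimal sample cost for balanced geometric schedules, and extends to always-on learning in recurrent networks.

## Appendix A: The Phase-Blind Gradient Estimate

### A.1 A Three-Point Identity

We identify a sequence $F(k)$ with the power series $F=\sum_kF(k)x^k$. Define

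$$U=b_+b_-(P_+-P_-),\qquad \nu=\frac{U}{1-P},\qquad Q=b_+b_-\Big[1-\frac{(1-P_+)(1-P_-)}{1-P}\Big],$$

$$S=b_+\sigma_+^2P_++b_-\sigma_-^2P_-+\Delta^2Q,$$

$$\beta(l)=b-\sum_{k\le l}\nu(k),\qquad \Psi(l)=\beta(l)\,\mathbb E_+\psi+(1-\beta(l))\,\mathbb E_-\psi .$$

Let $D_t=a_t-a_{t-1}$.

**Lemma A.1.** *There is a sequence $\Gamma$ such that, for all $k\ge2$ and $l\ge1$,*

$$\tau\,\mathbb E[D_0D_k\,\psi(z_{k+l})]=\Delta\,\nu(k)\,\Gamma(l)-S(k)\,\Psi(l).$$

*Proof.* **Step 1: Factorization.** Put $v(t)=\pi_{\xi_t}(a)-\mathbb Eu$ and $\phi(t)=\pi_{\xi_t}(\psi)$. Here $\mathbb Eu$ is the mean over phases, without weighting by length. The times $-1,0,k-1,k,k+l$ are distinct. Conditioning on the schedule therefore gives

$$\mathbb E[D_0D_k\psi(z_{k+l})]=\mathbb E\big[(v(0)-v(-1))\,(v(k)-v(k-1))\,\phi(k+l)\big].$$

The product vanishes unless phases start at both $0$ and $k$. A phase starts at $0$ with probability $1/\tau$. Let $\mathbb E_0$ denote expectation given this event, under which the phases on both sides are i.i.d. with their original law. In particular, $v(-1)$ has mean zero and is independent of the other factors, so it drops out.

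Let $I_k$ indicate that a phase starts at $k$. On this event the schedule restarts independently at $k$. The left side of the lemma thus equals

$$\mathbb E_0[v(0)I_k]\;\mathbb E_0[v(0)\phi(l)]\;-\;\mathbb E_0[v(0)v(k-1)I_k]\;\mathbb E_0[\phi(l)].$$

Set $\Gamma(l)=\mathbb E_0[v(0)\phi(l)]$.

**Step 2: The remaining factors.** The mean of $v$ is $b_-\Delta$ in positive phases and $-b_+\Delta$ in negative phases. For a single phase, it follows that $\mathbb E[v\mathbf 1_{T=k}]=\Delta U(k)$. Summing over the number of further phases before $k$ gives $\mathbb E_0[v(0)I_k]=\Delta\nu(k)$.

For $\mathbb E_0[v(0)v(k-1)I_k]$, the interval $[0,k)$ contains either one phase or at least two. The generating function is accordingly

$$b_+\sigma_+^2P_++b_-\sigma_-^2P_-+\Delta^2b_+b_-(b_-P_++b_+P_-)+\frac{\Delta^2U^2}{1-P}.$$

This equals $S$, by the following identity with $A_\pm=1-P_\pm$:

$$(b_-A_++b_+A_-)(b_+A_++b_-A_-)-b_+b_-(A_+-A_-)^2=A_+A_- .$$

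Finally, decompose according to the last phase start at or before $l$. This shows that $\Pr_0(\text{time }l\text{ is positive})-b$ has generating function

$$\frac1{1-P}\cdot\frac{b_+b_-(A_+-A_-)}{1-x}=-\frac{\nu}{1-x}.$$

The probability is therefore $\beta(l)$. Samples are independent of lengths given the types, so $\mathbb E_0\phi(l)=\Psi(l)$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: An unbiased marker.** Write $\langle f,F\rangle=\sum_kf(k)F(k)$. Suppose that $f$ is finitely supported in $\{2,3,\dots\}$ and that $\langle f,\nu\rangle=0$. Put

$$R_t=-\tau D_t\sum_kf(k)D_{t-k},\qquad V=\langle f,S\rangle .$$

Lemma A.1 gives

$$\mathbb E[R_{t-l}\,\psi(z_t)]=V\,\Psi(l)\qquad(l\ge1). \tag{5}$$

**Step 2: Bounded lengths.** Take $f(k)=\Pr(T>L-k)$ for $2\le k\le L$, where $T\sim P$, and $f(k)=0$ otherwise. The series $\nu,P_\pm,Q$ have no terms of degree below $2$. For any such series $F$, the number $\langle f,F\rangle$ is the coefficient of $x^L$ in $F(1-P)/(1-x)$. Equivalently, it is the sum of the coefficients of $F(1-P)$ up to degree $L$.

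For $F=\nu$, this sum is $\sum_{k\le L}U(k)=0$. Applying the same formula to $P_\pm$ and $Q$ gives

$$V=b_+\sigma_+^2\Pr(T_++T>L)+b_-\sigma_-^2\Pr(T_-+T>L)+b_+b_-\Delta^2\Pr(T_++T_->L),$$

where $T_\pm\sim P_\pm$ and $T$ are independent. All three probabilities are positive because $L$ is a possible length. Hence $c\sigma^2\le V\le\sigma^2$.

Let $l$ be the smallest index with $P_+(l)\ne P_-(l)$. Then $2\le l\le L-1$ and $\nu(l)=U(l)\ne0$.

**Step 3: Geometric lengths.** Here $1-P_\pm=(1-x)/(1-\rho_\pm x)$. With $\lambda=b_-\rho_++b_+\rho_-$, substitution gives

$$\nu(k)=b_+b_-(\rho_--\rho_+)\lambda^{k-1},\qquad Q(k)=b_+b_-(1-\lambda)\lambda^{k-1}\qquad(k\ge1). \tag{6}$$

Take $(f(2),f(3),f(4))=(\lambda^2,-2\lambda,1)$, with $f=0$ elsewhere. Then $\langle f,\nu\rangle=\langle f,Q\rangle=0$, and

$$V=\sum_{s=\pm}b_s\sigma_s^2(1-\rho_s)\rho_s(\rho_s-\lambda)^2 .$$

Since $\lambda$ lies strictly between $\rho_+$ and $\rho_-$, we have $V\ge c(\sigma_+^2+\sigma_-^2)$. Take $l=2$, for which $\nu(l)\ne0$.

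**Step 4: The gates.** In both cases $\beta_1=\beta(l)$ differs from $\beta_0=\beta(l-1)$. Define

$$M_t^+=\frac{(1-\beta_0)R_{t-l}-(1-\beta_1)R_{t-l+1}}{\beta_1-\beta_0},\qquad M_t^-=\frac{\beta_1R_{t-l+1}-\beta_0R_{t-l}}{\beta_1-\beta_0}.$$

Substituting (5) gives (2). The oldest activity used has lag at most $(L-1)+L+1=2L$ in case 1, and $2+4+1=7$ in case 2. ∎

### A.3 Proof of Proposition 3.2

Let $\tau_\pm$ be the means of $P_\pm$. For parts 1 and 2, let $z=X\in\{\pm1\}$ with

$$\mathbb E[X\mid B=\pm]=\pm\frac{\kappa}{b_\pm\tau_\pm},$$

where $\kappa\ne0$ is small. The gradient has the sign of $\kappa$. The fractions of time spent in the two phases are $b_\pm\tau_\pm/\tau$, so $\mathbb Ez_t=0$. Replacing $\kappa$ by $-\kappa$ has the same effect on the law as negating the whole process.

If $P_+=P_-$, the samples are independent fair signs, independent of the lengths, for either sign of $\kappa$. This proves part 1.

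In general, the law of a pair of signs is determined by their means and the mean of their product. Here the means are zero, and the product is unchanged by negation. This proves part 2.

For part 3, let the $z_t$ be conditionally independent signs, with mean $u_+$ in positive phases and $u_-$ in negative phases. A function of finitely many signs is a multilinear polynomial $\Phi$. Its expectation $H(u_+,u_-)$ is obtained by replacing each sign by its conditional mean and averaging over the schedule. Hence

$$\frac{\partial H}{\partial u_\pm}(0,0)=\frac{b_\pm\tau_\pm}{\tau}\sum_j\partial_j\Phi(0).$$

These two derivatives cannot have opposite signs, whereas those of $g=u_+-u_-$ do. ∎

### A.4 Distinct Laws That Hide the Phase

Let $b=1/6$, $T_-=1$, and $P_+(k)=2^{1-k}$ for $k\ge2$. Let $z=X\in\{\pm1\}$, with $X=1$ in every positive phase and in a negative phase with probability $1/5$.

A phase then has $X=1$ with probability $1/3$. Given $X=1$, its length is geometric with parameter $1/2$. Given $X=-1$, its length is $1$. So $z_t$ is a Markov chain that flips with probability $1/3$ from either state. Negating all samples preserves its law and reverses the non-zero gradient. Doubling every length gives an example with all lengths at least $2$.

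## Appendix B: Proof of Theorem 3.3

Here $\rho_\pm=1-\mu(1\pm\delta)$, $\lambda=1-\mu$ and $\tau=1/(\mu(1-\delta^2))$. The constants $c,C$ are absolute, and $\delta_0\le1/2$ is sufficiently small.

### B.1 Upper Bound

Let $w=\lceil1/\mu\rceil$, so that $1\le\mu w\le3/2$. Put $J_t=a_t-a_{t-w}$ and

$$R_t=J_t\big(\lambda^{2w}J_{t-2w}-2\lambda^wJ_{t-3w}+J_{t-4w}\big),\qquad M_t=R_{t-2w}-R_{t-w}.$$

Then $|M_t|\le32$, and its window is $7w$.

Expand each $J$ as a sum of $w$ increments and apply Lemma A.1. All gaps between paired increments are at least $w+1$. By (6), the terms in $\nu(k)\Gamma(l)$ and in $Q$ cancel. With $g=\mathbb E_+\psi-\mathbb E_-\psi$, what remains is

$$\mathbb E[M_t\psi(z_t)]=\frac g\tau\sum_{i,j=0}^{w-1}\Big[\sum_{s=\pm}\frac{\sigma_s^2}2(1-\rho_s)\rho_s^{2w+i-j-1}(\rho_s^w-\lambda^w)^2\Big]\Big[\sum_{k=w+j+1}^{2w+j}\nu(k)\Big].$$

Powers of $\rho_\pm$ and $\lambda$ with exponent at most $3w$ are at least $c$. The mean value theorem gives $|\rho_s^w-\lambda^w|\ge c\delta$. The first bracket is therefore at least $c\mu\delta^2$, and the second is at least $c\delta$. So the mean equals $Vg$ with $V\ge c\delta^3$.

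The process $(\xi_t,z_t)$ is a Markov chain. From every state it restarts from a fixed law with probability at least $\mu/2$. Two terms $M_t\psi(z_t)$ separated by $7w+r$ steps thus have covariance at most $C(1-\mu/2)^r$ in absolute value. For $n\ge14w$, their average over $7w<t\le n$ has variance at most $C/(\mu n)$. By Chebyshev's inequality, this average has the sign of $g$ with probability at least $3/4$ once $\mu n\ge C\delta^{-6}\gamma^{-2}$. ∎

### B.2 Lower Bound

**Step 1: Two instances.** Let $a=\psi=z=X\in\{\pm1\}$, with

$$\mathbb E[X\mid B=\pm]=\pm\kappa(1\pm\delta).$$

The gradient is $2\kappa$. The two choices $\kappa=\gamma/2$ and $\kappa=-\gamma/2$ both belong to the class in the theorem. The observed sequence consists of independent runs of alternating sign. Changing the sign of $\kappa$ exchanges the two run-length distributions.

**Step 2: Run lengths.** Fix a sign $y$. Put $\alpha=y\kappa\delta$, $q=\delta^2$ and $\omega=1+(1-x)/(\mu x)$, so that $P_\pm=(1\pm\delta)/(\omega\pm\delta)$. For one phase,

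$$H:=\mathbb E[x^T\mathbf 1_{X=y}]=\frac{\omega-q+\alpha(2\omega-1-q)}{2(\omega^2-q)}.$$

At $x=1$ this has value $(1+\alpha)/2$ and $x$-derivative $1/(2\mu(1-q))$. The length of a run of sign $y$ therefore has generating function

$$F_\alpha=\frac{1-\alpha}{1+\alpha}\cdot\frac{H}{1-H}=\frac{1-\alpha}{1+\alpha}\cdot\frac{\omega-q+\alpha(2\omega-1-q)}{(2\omega-1)(\omega-\alpha)-q(1-\alpha)}.$$

Its mean is $\ell=2/(\mu(1-q)(1-\alpha^2))$, which is the same for both signs.

Write the roots of the denominator in $\omega$ as $1-r_1$ and $1-r_2$. Partial fractions give

$$F_\alpha(k)=\sum_{j=1}^2c_j\,\mu r_j(1-\mu r_j)^{k-1},\qquad c_1+c_2=1,\qquad \frac{c_1}{r_1}+\frac{c_2}{r_2}=\mu\ell. \tag{7}$$

**Step 3: The two run laws are close.** The roots are simple at $(\alpha,q)=(0,0)$. Hence $r_1,r_2,c_2$ are analytic in $(\alpha,q)$ near that point, and they do not depend on $\mu$. At $q=0$ we have $r_1=1/2$ and $r_2=1-\alpha$, and (7) gives $c_2=O(\alpha^2)$.

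Any analytic function $h$ satisfies

$$h(\alpha,q)-h(-\alpha,q)=h(\alpha,0)-h(-\alpha,0)+O(|\alpha|q).$$

Since $\alpha^2\le q$, replacing $\alpha$ by $-\alpha$ changes $r_1,c_1,c_2$ by $O(|\alpha|q)$. It changes $r_2$ by $O(|\alpha|)$, but the term containing $r_2$ has weight $c_2=O(q)$.

For small $\delta_0$ we have $r_1\in[0.49,0.51]$ and $r_2\in[0.99,1.01]$. Equation (7) and the mean value theorem now give

$$|F_\alpha(k)-F_{-\alpha}(k)|\le C|\alpha|q\,\mu(1+\mu k)(1-0.49\mu)^{k-1},$$

$$F_{\pm\alpha}(k)\ge c\mu(1-0.51\mu)^{k-1}.$$

Because $(1-0.49\mu)^2\le(1-0.51\mu)(1-0.4\mu)$, it follows that

$$\mathrm{KL}(F_\alpha\|F_{-\alpha})\le\sum_k\frac{(F_\alpha(k)-F_{-\alpha}(k))^2}{F_{-\alpha}(k)}\le C\alpha^2q^2\le C\gamma^2\delta^6. \tag{8}$$

By stationarity, $z_1$ is a fair sign in both instances. Given $z_1=y$, the remaining length of the first run has law $\ell^{-1}\sum_jc_j(1-\mu r_j)^{k-1}$. This law obeys the same two pointwise bounds, and hence also (8).

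**Step 4: Testing.** The expected number of sign changes in $n$ steps is at most $n/\ell\le\mu n/2$. By Markov's inequality, the first $\lceil5\mu n\rceil+1$ runs cover all $n$ observations with probability at least $9/10$.

The chain rule and Pinsker's inequality then bound the total variation distance between the two laws of $(z_1,\dots,z_n)$ by

$$\frac1{10}+\sqrt{C(5\mu n+2)\gamma^2\delta^6}.$$

Success with probability $3/4$ on both instances requires distance at least $1/2$. For small $\delta_0$, this forces $\mu n\ge c\delta^{-6}\gamma^{-2}$. ∎

## Appendix C: Proof of Theorem 3.4

Let $t_m$ be the first time step of phase $m$. The *age* of a time $t$ in that phase is $t-t_m$.

### C.1 Fixed Weights

Fix a coordinate and drop its index. Let $u_m$ and $\phi_m$ be the equilibrium means of $a$ and $\psi$ under the input of phase $m$. In Steps 1 and 2 we condition on the schedule, and write $\bar a_t,\bar\psi_t$ for the conditional means of $a_t,\psi_t$.

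**Step 1: Removing correlations.** Each summand of $G_m$ expands into eight signed products $a_sa_{s'}\psi_{s''}$, with $s'-s\ge w$ and $s''-s'\ge w$. Applying (A1) twice replaces the mean of each product by $\bar a_s\bar a_{s'}\bar\psi_{s''}$, with error at most $2\epsilon$. There are at most $13w$ summands. Up to an error of $208w\epsilon$, the conditional mean of $G_m$ is therefore

$$\sum_{t\in\text{phase }m}(\bar a_t-\bar a_{t-w})(\bar a_{t-2w}-\bar a_{t-15w})(\bar\psi_{t+10w}-\bar\psi_{t+w}). \tag{9}$$

**Step 2: Cancelling the transient.** At any time of age at least $w$, the last $w$ transitions used the same input. By (A1) and invariance of $\pi_{\theta,\xi}$, the means $\bar a$ and $\bar\psi$ are then within $\epsilon$ of their equilibrium values.

If $t$ has age at least $2w$, the first factor in (9) is at most $2\epsilon$ in absolute value. There are at most $11w$ such terms, and together they contribute at most $88w\epsilon$.

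If $t$ has age less than $2w$, the bounds on the phase lengths place the other four times as follows.

| Time | Phase containing it |
|---|---|
| $t-15w$ | $m-2$ |
| $t-2w$ | $m-1$ |
| $t+w$ | $m$ |
| $t+10w$ | $m+1$ if $B_m=+$, and $m$ if $B_m=-$ |

Each of these times has age at least $w$. At a total cost of $32w\epsilon$, we may replace the last two factors of (9) by

$$(u_{m-1}-u_{m-2})(\phi_{m+1}-\phi_m)\mathbf 1_{B_m=+},$$

which does not depend on $t$. The first factor then telescopes:

$$\sum_{j=0}^{2w-1}(\bar a_{t_m+j}-\bar a_{t_m+j-w})=\sum_{j=w}^{2w-1}\bar a_{t_m+j}-\sum_{j=-w}^{-1}\bar a_{t_m+j}.$$

No time of age less than $w$ remains, so this sum is within $2w\epsilon$ of $w(u_m-u_{m-1})$. Making that replacement costs a further $8w\epsilon$. In total, the conditional mean of $G_m$ is within $336w\epsilon$ of

$$w\,(u_m-u_{m-1})(u_{m-1}-u_{m-2})\,(\phi_{m+1}-\phi_m)\mathbf 1_{B_m=+}.$$

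**Step 3: Averaging over the schedule.** The four phases are independent. Given phases $m$ and $m+1$, the product $(u_m-u_{m-1})(u_{m-1}-u_{m-2})$ has mean $-\sigma^2$. Also,

$$\mathbb E[(\phi_{m+1}-\phi_m)\mathbf 1_{B_m=+}]=-b(1-b)(\mathbb E_+\psi-\mathbb E_-\psi).$$

Multiplying these proves part (a). ∎

### C.2 Changing Weights

We adapt the standard descent argument for stochastic gradients (Ghadimi & Lan, 2013). Constants below depend only on $d$ and $K$. Each step changes $\theta$ by at most $8\eta\sqrt d$, and $|\partial_i\mathcal L|\le2$.

**Step 1: Comparison with fixed weights.** Let $m\ge3$, and let $\mathcal F_m$ be the history before phase $m-2$. The phases from $m-2$ onwards are independent of $\mathcal F_m$, and $G_m$ involves only the next $49w$ steps. During these steps, $\|\theta_t-\theta^{(m-2)}\|\le C\eta w$.

Run a second copy $z'_t$ from the same state and with the same schedule, holding its weights at $\theta^{(m-2)}$. Coupling each transition by (A2) gives $\mathbb E[\varrho(z_t,z'_t)\mid\mathcal F_m]\le C\eta w^2$ throughout.

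The summands of $G_m$ are products of bounded Lipschitz functions, and there are at most $13w$ of them. Applying part (a) to the second copy gives

$$\mathbb E[G_{m,i}\mid\mathcal F_m]=w\,b(1-b)\,\sigma_i^2(\theta^{(m-2)})\,\partial_i\mathcal L(\theta^{(m-2)})+O(w\epsilon+\eta w^3). \tag{10}$$

**Step 2: Descent.** By (A3),

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\,\big\langle\nabla\mathcal L(\theta_t),\,(R_{t-10w}-R_{t-w})\psi_t\big\rangle+C\eta^2 .$$

Sum this over the first $N+2$ phases and regroup by the time index of $R$. Apart from $O(w)$ bounded terms at the two ends, that index ranges over phases $3,\dots,N+2$.

In the terms belonging to phase $m$, replace the gradient by $\nabla\mathcal L(\theta^{(m-2)})$. Each replacement changes the inner product by $O(\eta w)$. Since $\mathcal L\ge0$, every trajectory satisfies

$$\sum_{m=3}^{N+2}\big\langle\nabla\mathcal L(\theta^{(m-2)}),G_m\big\rangle\le\frac{\mathcal L(\theta_0)}\eta+C(\eta w^2N+w).$$

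The gradient in the $m$-th term is $\mathcal F_m$-measurable. Taking expectations, applying (10) and dividing by $wN$ proves part (b). ∎
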